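# Gaussian Approximation in Total Variation for Minimizers and Sub-Gradients of Random Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Add a small random linear term to a sum of $n$ independent convex functions on $\mathbb R^d$ and minimize it under an arbitrary convex penalty or constraint. I compare the joint law of the minimizer and a sub-gradient at the minimizer with the law obtained from the mean objective plus a Gaussian linear term. The comparison is in total variation and assumes a well-conditioned score covariance. For i.i.d. $L$-Lipschitz summands with a differentiable mean, the distance is $O(Ld^{3/2}/\sqrt n)$ plus a term measuring the variation of that covariance. No Hessian or curvature condition is needed. For regression with Lipschitz losses, a design with bounded fourth moments, and mean losses with local curvature bounded above and below, the distance is $O(d/\sqrt n)$. Both bounds are attained. Under the regression conditions and with Lipschitz error densities, the whole normalized vector of unperturbed regression quantiles can be coupled with a normal vector in Euclidean norm when $d\log n=o(\sqrt n)$.

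*JEL Classification:* C10, C13, C21.

*Keywords:* Convex functions, sub-gradients, total variation, increasing dimension, quantile regression

## 1. Introduction

The usual distribution theory for convex M-estimators starts from a local quadratic expansion of the objective. Convexity makes a point-wise expansion uniform (Andersen and Gill, 1982; Pollard, 1991). Kemp (2020) shows that sub-gradients then have a uniform expansion too, so that they can be evaluated at an estimator, as score tests require.

This approach has two limitations. It needs a non-singular Hessian of the mean objective. It also charges the whole remainder of the expansion to the distributional approximation. In quantile regression the standard bounds on the Euclidean norm of that remainder are of order $(d^3/n)^{1/4}$ up to logarithms, which leads to conditions of the type $d^3/n\to0$ (Welsh, 1989; He and Shao, 2000).

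This paper obtains the joint law of the minimizer and the sub-gradient without expanding the objective. After a small random linear perturbation, that law is close in total variation to the one produced by the mean objective and a Gaussian linear term. Theorem 1 treats general i.i.d. Lipschitz convex functions with a differentiable mean. Theorem 2 treats regression under moment and curvature conditions and reaches $d^2/n\to0$. Both allow any convex penalty or constraint, and Theorem 3 shows that neither bound can be improved in general.

The closest distributional results that I know of are the following.

- Portnoy (2012) approximates the density of regression quantiles with relative error $n^{-1/2}(\log n)^{3/2}$, for fixed $d$, smooth densities and a Cramér-type condition on the design.
- Shao and Zhang (2022) obtain the error $d^{9/4}/\sqrt n$ over convex sets for twice differentiable losses.
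- In fixed dimension, Knight (1998) finds weak limits for median regression with irregular densities, and Brunel (2025) finds them for constrained convex M-estimators.

Several ingredients are borrowed. Exact density formulas for minimizers appear in Koenker and Bassett (1978) and Skovgaard (1990), and related Kac–Rice formulas are used in high dimension by Asgari, Montanari and Saeed (2025). Random linear perturbations are used for privacy by Chaudhuri, Monteleoni and Sarwate (2011), and for finding approximately stationary points by Areces, Duchi and Sommers (2026). Lemma 1 below follows the classical tilting and Fourier route to local limit theorems; compare Portnoy (1986).

Two observations drive the proofs. First, convexity makes every term in the expansion of the Jacobian non-negative. The terms that cannot be controlled can therefore be discarded, because a lower bound on a probability density suffices for total variation. Second, in regression the leading error is a Gaussian divergence, which is smaller by a factor $\sqrt d$ than a term-by-term bound suggests.

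Section 2 gives the framework and the theorems. Section 3 draws consequences for estimation and testing, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Framework and Main Results

Let $q_1,\dots,q_n$ be independent, jointly measurable random convex functions from $\mathbb R^d$ to $\mathbb R$, integrable at each point. Put $Q_n=\sum_iq_i$ and $\bar Q_n=EQ_n$. If $\bar Q_n$ is differentiable at $\beta$, then each $q_i$ is almost surely differentiable at $\beta$, because the non-negative gaps between its right and left partial derivatives have mean zero. At such points let
$$B(\beta)=n^{-1}\operatorname{Var}\nabla Q_n(\beta).$$
The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

The penalty $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is any non-random, proper, lower semi-continuous convex function. It may depend on $n$. Suppose that $f$ is finite and convex and that $f+R$ has a unique minimizer $b$. Call the shortest vector $g$ in $\partial f(b)\cap(-\partial R(b))$ the *score*, and call $(b,g)$ the *solution pair* of $f$. If there is no unique minimizer, the pair is set equal to a point $\infty$. For almost every linear term added to $f$ there is at most one minimizer, since the conjugate of $f+R$ is differentiable almost everywhere in its domain.

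Let $\zeta_1,\dots,\zeta_d$ be i.i.d. and independent of the data, with density
$$\frac{3}{8\pi}\left(\frac{\sin(y/4)}{y/4}\right)^4 .$$
Their variance is $12$ and their characteristic function vanishes outside $[-1,1]$. For a scale $s>0$ put $\xi=s\sqrt d\,(\zeta_1,\dots,\zeta_d)^\top$. Given a positive definite matrix $B_0$, let $Z\sim\mathcal N(0,B_0)$. Define

- $(\tilde\beta,\tilde g)$ as the solution pair of $Q_n(\beta)-\xi^\top\beta$;
- $(\beta^G,g^G)$ as the solution pair of $\bar Q_n(\beta)-\sqrt n\,Z^\top\beta$.

The quantity to be bounded is the total variation distance between their laws,
$$\Delta_n=d_{TV}\big((\tilde\beta,\tilde g),(\beta^G,g^G)\big).$$

Below, $K\ge1$ is the constant in the assumptions, and $s_0$ is any number above a threshold that depends only on $K$. Constants $c,C>0$ depend only on $K$ and $s_0$ unless stated otherwise. In particular they do not depend on $n$, $d$ or $R$.

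**Theorem 1.** *Let the $q_i$ be i.i.d., let $D\subseteq\mathbb R^d$ be open, and take $s=s_0L$. Suppose that:*

*(i) all sub-gradients of $q_i$ on $D$ have norm at most $L$;*

*(ii) $\bar Q_n$ is differentiable on $D$; and*

*(iii) the eigenvalues of $B_0$ lie in $[1/K,K]$.*

*Then*
$$\Delta_n\le \frac{CLd^{3/2}}{\sqrt n}+C\,E\min\Big\{1,\ (d+|Z|^2)\,\|B(\beta^G)-B_0\|\Big\},\tag{1}$$
*where the minimum is read as $1$ when $\beta^G\notin D$.*

**Theorem 2.** *Let $q_i(\beta)=\rho_i(x_i^\top\beta)$, where the $x_i$ are non-random and the $\rho_i$ are independent random convex $K$-Lipschitz functions on $\mathbb R$. Put $r_i=E\rho_i$, let $\beta_0$ minimize $\bar Q_n+R$, and take $s=s_0$. Suppose that:*

*(i) $n^{-1}\sum_i(x_i^\top v)^4\le K$ for all unit vectors $v$;*

*(ii) within distance $1/K$ of $x_i^\top\beta_0$, $r_i$ is differentiable and the difference quotients of $r_i'$ lie in $[1/K,K]$; and*

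*(iii) $B_0=B(\beta_0)$, and its eigenvalues are at least $1/K$.*

*Then $\Delta_n\le Cd/\sqrt n$.*

**Theorem 3.** *(a) For $n\ge C$ and $2\le d\le n^{1/4}$ there is a problem satisfying the assumptions of Theorem 1, with $L=\sqrt d$, $B_0=I$ and $R=0$, in which both sides of (1) are of exact order $d^2/\sqrt n$.*

*(b) In Theorem 2 let $R=0$, and let $\rho_i(t)$ be the check loss of $y_i-t$ at a level $\tau\ne1/2$, less its value at $t=0$. Suppose that $P(y_i\le x_i^\top\beta_0)=\tau$, $x_{i1}=1$ and $n^{-1}\sum_ix_ix_i^\top=I$. Then $\Delta_n\ge cd/\sqrt n$ whenever $d\le c\sqrt n$, where $c$ also depends on $\tau$.*

**Remark 1.** Where $\bar Q_n$ is differentiable at $\beta^G$, we have $n^{-1/2}\{\nabla\bar Q_n(\beta^G)-g^G\}=Z$. The bounds of Theorems 1 and 2 therefore also hold for the total variation distance between
$$n^{-1/2}\{\nabla\bar Q_n(\tilde\beta)-\tilde g\}\quad\text{and}\quad\mathcal N(0,B_0),\tag{2}$$
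with any convention where the gradient is undefined. The centered sub-gradient at the estimator is thus approximately normal, just as it is at a fixed point. No uniform convergence of sub-gradients is used.

**Remark 2.** Some perturbation is necessary for total variation. If $d=1$ and $q_i(\beta)$ is Huber's function plus $\pm\beta$ with a random sign, the unperturbed minimizer is discrete. In Theorem 2 each coordinate of $\xi$ is of order $\sqrt d$, against $\sqrt n$ for the sampling noise in the sub-gradient. Corollary 2(b) removes the perturbation.

**Remark 3.** For quantile regression, condition (ii) of Theorem 2 says that the density of $y_i$ is bounded above and below near $x_i^\top\beta_0$. It need not be continuous, and the model need not be correctly specified. By Chevet's inequality, condition (i) holds with high probability for standard normal regressors when $d^2\le n$.

## 3. Relevance for Optimization Based Estimation

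For a sample median, the population distribution function evaluated at the estimator has the same law for all continuous populations. Theorem 1 gives an approximate multivariate version of this fact. Write $F=Eq_1$.

**Corollary 1.** *Let the $q_i$ be i.i.d., $R=0$ and $s=s_0L$.*

*(a) Fix $d$ and the law of $q_1$. Suppose that $F$ has a unique minimizer $\beta_0$, that (i) and (ii) of Theorem 1 hold on a neighborhood of $\beta_0$, and that $B_0=B(\beta_0)$ is non-singular. Then $\sqrt n\,\nabla F(\tilde\beta)$ converges to $\mathcal N(0,B_0)$ in total variation.*

*(b) Let $q_i(\beta)=|y_i-x_i^\top\beta|-|y_i|$, where the $(y_i,x_i)$ are i.i.d., $|x_i|\le L$, $Ex_ix_i^\top=I$, and $P(y_i=x_i^\top\beta)=0$ for every $\beta$. Then, with $K=1$,*
$$d_{TV}\big(\sqrt n\,\nabla F(\tilde\beta),\ \mathcal N(0,I)\big)\le CLd^{3/2}/\sqrt n .$$

*Proof.* In (a), $\beta^G\to\beta_0$ in probability, and $B$ is continuous at $\beta_0$ by bounded convergence. Hence the right side of (1) tends to zero.

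In (b), $\nabla q_i=\pm x_i$, so $B=I-\nabla F\,\nabla F^\top$. Thus $\|B(\beta^G)-I\|=|Z|^2/n$ whenever $\beta^G$ exists. The slope of $F$ at infinity in a unit direction $v$ is $E|x_i^\top v|\ge1/L$, so $\beta^G$ exists almost surely on $\{|Z|<\sqrt n/L\}$. The expectation in (1) is therefore at most $L\sqrt{d/n}+\min(1,Cd^2/n)$, and $L\ge1$. ∎

Part (a) allows different coordinates of $\tilde\beta$ to converge at different and arbitrarily slow rates. Part (b) assumes neither a density nor a regression model.

The next result recovers the familiar sandwich formula and returns to the ordinary estimator.

**Corollary 2.** *Let the assumptions of Theorem 2 hold.*

*(a) Suppose also that $R=0$ and that each $r_i''$ exists and is $K$-Lipschitz on the interval in (ii). With $A_0=n^{-1}\sum_ir_i''(x_i^\top\beta_0)x_ix_i^\top$,*
$$d_{TV}\big(\sqrt n(\tilde\beta-\beta_0),\ \mathcal N(0,A_0^{-1}B_0A_0^{-1})\big)\le Cd/\sqrt n .$$

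*(b) Let $n\to\infty$ with $K$ fixed and $d=o(\sqrt n)$. On an extension of the probability space there is a copy of $\beta^G$ such that, with probability tending to one, $Q_n+R$ has minimizers and every minimizer $\hat\beta$ satisfies*
$$\sqrt n\,|\hat\beta-\beta^G|\le Cd\log n/\sqrt n .$$
*Under the assumptions of (a), $\beta^G$ may be replaced by a $\mathcal N(\beta_0,n^{-1}A_0^{-1}B_0A_0^{-1})$ vector.*

Under these conditions the whole vector of regression quantiles is asymptotically normal once $d\log n=o(\sqrt n)$. The normal vector comes from a coupling and is not required to be close to the linear term of the usual expansion.

Total variation controls every event. If $R$ is a lasso penalty, Theorem 2 approximates the joint law of the selected model and the coefficients of $\tilde\beta$. If $R$ is the convex indicator of a null hypothesis, $\tilde g$ is the score at the restricted estimator. Any test based on $(\tilde\beta,\tilde g)$ then rejects with probability within $Cd/\sqrt n$ of its Gaussian counterpart, however many linear equalities or convex inequalities are tested.

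## 4. Conclusions

For sums of independent Lipschitz convex functions, the Gaussian description of a slightly perturbed minimizer and its score extends beyond the range of the quadratic expansion. In the i.i.d. case it needs a differentiable mean and a stable, non-singular score covariance, but no curvature. In regression, under the conditions of Theorem 2, it holds with error $O(d/\sqrt n)$ for every convex penalty, and quantile regression attains this order.

## Appendix A. A Lower Bound for the Density

### A.1. Smoothing and normalization

Two standard facts are used.

**(F1)** If finite convex functions $f_k$ converge point-wise to a finite $f$, $b_k\to b$, and $f$ is differentiable at $b$, then sub-gradients of $f_k$ at $b_k$ converge to $\nabla f(b)$ (Rockafellar, 1970, Theorem 24.5).

**(F2)** If proper lower semi-continuous convex functions epi-converge to a proper function, every cluster point of their minimizers minimizes the limit. If the limit has a unique minimizer, their minimizers eventually exist and converge to it (Rockafellar and Wets, 1998, 7.31–7.33).

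First replace $R$ by its Moreau envelope $R_\eta(\beta)=\min_b\{R(b)+|b-\beta|^2/(2\eta)\}$. This is continuously differentiable and increases to $R$ as $\eta\downarrow0$. Let $(b,g)$ and $(b_\eta,g_\eta)$ be finite solution pairs of $f$ under $R$ and $R_\eta$. Then $b_\eta\to b$ by (F2), and $-g_\eta\in\partial R(b_\eta+\eta g_\eta)$. Monotonicity of $\partial f$ and $\partial R$ gives
$$(g_\eta-g)^\top(b_\eta-b)\ge0,\qquad (g-g_\eta)^\top(b_\eta+\eta g_\eta-b)\ge0 .$$
Adding these shows that $|g_\eta|\le|g|$. Cluster points of $g_\eta$ lie in $\partial f(b)\cap(-\partial R(b))$, so $g_\eta\to g$. If $f+R$ has no minimizer, the pairs tend to $\infty$.

Next convolve $q_i$ and $R_\eta$ with a smooth symmetric density supported in a ball of radius $\varepsilon\le\eta$, and add $\varepsilon|\beta|^2/2$ to the penalty. In Theorem 2, convolve $\rho_i$ on the line instead of $q_i$. For fixed $\eta$ the solution pairs converge almost surely as $\varepsilon\downarrow0$, by (F1) and (F2).

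A diagonal choice gives a sequence of *smooth problems*, with the same $\xi$, $Z$ and $B_0$. Their objectives epi-converge, and their two solution pairs converge almost surely in the one-point compactification of $\mathbb R^{2d}$. Total variation is lower semi-continuous under weak convergence, so it suffices to bound $\Delta_n$ along this sequence. By (F1) and bounded convergence, moments of the smoothed gradients at points $\beta_k\to\beta$ converge to those at $\beta$. This holds whenever $\bar Q_n$ is differentiable at $\beta$ and the sub-gradients are bounded near $\beta$.

Now change variables to $\psi=\sqrt n\,B_0^{1/2}(\beta-\beta_0)$, taking $\beta_0=0$ in Theorem 1. Write $\ell_i$, $\Lambda$ and $R$ for $q_i$, $\bar Q_n$ and the penalty in this variable. From here on $Z$ is standard normal with density $\varphi$, and $\xi$ stands for $n^{-1/2}B_0^{-1/2}\xi$.

Put $\delta=C_0L/\sqrt n$ in Theorem 1 and $\delta=C_0/\sqrt n$ in Theorem 2, where $C_0$ is large and depends only on $K$. Let $c_0$ be the small absolute constant chosen in Lemma 1. The vector $\xi$ has a continuous symmetric density $\kappa$, and for large $s_0$,
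$$Ee^{it^\top\xi}=0\ \text{ for }|t|>c_0/\delta,\qquad E(v^\top\xi)^2\le C\delta^2d\,|v|^2 .\tag{A.1}$$

### A.2. Sums of independent vectors

Consider independent centered vectors $X_i$ with sum $S$, such that
$$|X_i|\le\delta^{1/2},\qquad \sum_iE(v^\top X_i)^4\le\delta^2|v|^4\quad\text{for all }v.\tag{A.2}$$
Put $M=\operatorname{Var}S-I$, $T=\sum_iEX_i^{\otimes3}$ and $\bar T=\sum_iE|X_i|^2X_i$. For $x\in\mathbb R^d$ define
$$w=d+|x|^2,\qquad \omega=\delta^2w^2+\|M\|^2w,$$
$$\Gamma(x)=\tfrac12(x^\top Mx-\operatorname{tr}M)+\tfrac16T[x,x,x]-\tfrac12x^\top\bar T .$$
If $\|M\|\le1$, Cauchy–Schwarz and polarization give $\|T\|\le C\delta$, and hence $|\bar T|\le C\delta d$.

**Lemma 1.** *If (A.1) and (A.2) hold and $\omega\le c$, then $E\kappa(x-S)\ge\varphi(x)\exp\{\Gamma(x)-C\omega\}$.*

*Proof.* Let $k(x)=\log Ee^{x^\top S}$, and let $\tilde E$ be expectation under the law with density $e^{x^\top S-k(x)}$. The $X_i$ remain independent under this law. With $f(y)=\kappa(y)(1+x^\top y)$,
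$$E\kappa(x-S)=e^{k(x)-|x|^2}\tilde E\big[\kappa(x-S)e^{x^\top(x-S)}\big]\ge e^{k(x)-|x|^2}\tilde Ef(x-S).\tag{A.3}$$

Since $|x^\top X_i|\le1$, tilting at any point of the segment $[0,x]$ multiplies the law of $X_i$ by a density at most $e$. The fourth derivative of $k$ therefore has norm at most $C\delta^2$ on this segment. Put $\mu=\tilde ES-x$ and let $\Sigma$ be the tilted variance of $S$. Taylor's formula gives
$$k(x)=\tfrac12x^\top(I+M)x+\tfrac16T[x,x,x]+O(\omega),\qquad|\mu|^2\le C\omega,$$
$$\|\Sigma-I-M-T[x,\cdot,\cdot]\|\le C\delta^2|x|^2 .$$
Hence $d\|\Sigma-I\|^2\le C\omega$ and $\log\det\Sigma=\operatorname{tr}M+x^\top\bar T+O(\omega)$. By (A.3) it remains to prove
$$(2\pi)^{d/2}(\det\Sigma)^{1/2}\,\tilde Ef(x-S)\ge1-C\omega.\tag{A.4}$$

The transform $\hat f(t)=E[e^{it^\top\xi}(1+x^\top\xi)]$ vanishes for $|t|>c_0/\delta$. By symmetry of $\xi$ and (A.1),
$$|\hat f|\le2,\qquad|\hat f(t)-1|\le C\delta^2d\,(|t|^2+|x|^2).$$
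Let $\Psi$ be the tilted characteristic function of $S-\tilde ES$. By Fourier inversion, the left side of (A.4) is the mean of
$$\Phi(t)=\hat f(t)\,e^{it^\top\mu}\,\Psi(t)\,e^{t^\top\Sigma t/2}$$
over $t\sim\mathcal N(0,\Sigma^{-1})$. Here $\Sigma^{-1}\preceq2I$.

Suppose first that $\delta|t|^2\le c_*$, a small absolute constant. Every factor of $\Psi$ is then within $1/2$ of $1$, and expanding the logarithms gives
$$\log\Psi(t)=-\tfrac12t^\top\Sigma t-\tfrac i6\tilde T[t,t,t]+O(\delta^2|t|^4),$$
where the tilted third cumulant satisfies $\|\tilde T\|\le C\delta$. Since $\cos a\ge1-a^2/2$,
$$\operatorname{Re}\Phi(t)\ge1-C\big\{(t^\top\mu)^2+\tilde T[t,t,t]^2+\delta^2|t|^4+\delta^2d(|t|^2+|x|^2)\big\}.$$
The cubic form has mean zero, so the Gaussian Poincaré inequality bounds its second moment by $C\delta^2E|t|^4\le C\delta^2d^2$. The expression in braces thus has mean at most $C\omega$.

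For the remaining $t$, symmetrize each $X_i$ and use $\cos a\le1-a^2/2+a^4/24$. This gives
$$|\Psi(t)|\le\exp(-t^\top\Sigma t/2+C\delta^2|t|^4)$$
with an absolute constant $C$. Choose $c_0$ so that $Cc_0^2\le1/16$. Then $|\Phi(t)|\le2e^{|t|^2/16}$ everywhere. Because $\delta d\le\sqrt\omega$ is small,
$$E\big[e^{|t|^2/16};\ \delta|t|^2>c_*\big]\le e^{-c_*/(16\delta)}\,2^{d/2}\le C\delta^2 .$$
This also bounds the probability of that region, and (A.4) follows. ∎

### A.3. The density of the minimizer

In a smooth problem, $\nabla\Lambda+\nabla R$ is a diffeomorphism of $\mathbb R^d$. Denote its inverse by $\psi(u)$, and put $U=(\nabla\Lambda+\nabla R)(\tilde\psi)$, where $\tilde\psi$ is the perturbed minimizer. The perturbed solution pair is the same function of $U$ as the Gaussian pair is of $Z$. If $U$ has density $p$, then
$$\Delta_n\le d_{TV}(U,Z)=\int(\varphi-p)_+ .\tag{A.5}$$

Fix $u$ and evaluate the following at $\psi(u)$:
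$$X_i=E\nabla\ell_i-\nabla\ell_i,\qquad H_i=\nabla^2\ell_i,\qquad H_0=\nabla^2R,\qquad A=H_0+\sum_iEH_i .$$
The first-order condition is $\sum_i\nabla\ell_i+\nabla R=\xi$. Changing variables from $\xi$ to $\tilde\psi$ given the data, and then to $U$, yields
$$p(u)=E\Big[\kappa(u-S)\,\det\Big(H_0+\sum_iH_i\Big)\Big]\Big/\det A.\tag{A.6}$$

The polynomial $\det(H_0+\sum_it_iH_i)/\det A$ in $t_1,\dots,t_n$ has non-negative coefficients. To see this, write each matrix as a sum of matrices $vv^\top$ and apply the Cauchy–Binet formula. For $J\subseteq\{1,\dots,n\}$ let $\pi_J$ be the coefficient of $\prod_{i\in J}t_i$. It vanishes if $|J|>d$, is linear in each $H_i$ with $i\in J$, and involves no other random matrix. By independence, $E\pi_J$ is the same coefficient with $EH_i$ in place of $H_i$.

For quantities $W_J$ indexed by $J$, write $E^*W=\sum_JE[\pi_JW_J]$. Put
$$Y_J=\sum_{i\in J}X_i,\qquad b_J=\sum_{i\in J}E\big[(u^\top X_i)^2+|X_i|^2\big].$$
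From now on $w$ and $\omega$ are evaluated at $x=u$.

**Lemma 2.** *If (A.2) holds at $\psi(u)$ and $\omega\le c$, then*
$$\frac{p(u)}{\varphi(u)}\ge E^*\Big[\mathbb 1_{\{|Y|\le1\}}\exp\big\{\Gamma(u)+u^\top Y-C(\omega+|Y|^2+b)\big\}\Big].$$

*Proof.* In (A.6) discard every monomial in which some $t_i$ is repeated. By independence,
$$p(u)\ge\sum_JE[\pi_J\,\kappa_J(u-Y_J)],\qquad \kappa_J(x)=E\kappa\Big(x-\sum_{i\notin J}X_i\Big).$$
Deleting $J$ changes $M$ by at most $\delta\sqrt d$ in norm, by (A.2) and Cauchy–Schwarz. For $|Y_J|\le1$, Lemma 1 therefore applies to the remaining vectors at $x=u-Y_J$, with error at most $C\omega$.

Let $\Gamma_J$ be the corresponding exponent. Its gradient has norm at most $C\sqrt\omega$ within distance $1$ of $u$, so
$$\Gamma_J(u-Y_J)\ge\Gamma_J(u)-C(\omega+|Y_J|^2).$$
Also $|\Gamma_J(u)-\Gamma(u)|\le Cb_J$, because $|u^\top X_i|\le1$. Finally, $\varphi(u-Y_J)=\varphi(u)\exp(u^\top Y_J-|Y_J|^2/2)$. ∎

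## Appendix B. Proof of Theorem 1

Work in a smooth problem and put $\gamma(u)=\delta w^{3/2}+\|M\|w$. Suppose that $\gamma(u)\le c$ and that the smoothing neighborhood of $\psi(u)$ lies in the image of $D$. Then $|X_i|\le\delta/2$ and $\|M\|\le1/2$. Hence (A.2) holds, and $\omega\le\gamma^2$. For $|J|\le d$,
$$|Y_J|\le\delta d\le1,\qquad |Y_J|^2+b_J\le C\omega,\qquad|\Gamma(u)|+|u^\top Y_J|\le C\gamma .$$

The matrices $EH_i$ are all equal, so
$$\det\Big(H_0+\sum_it_iEH_i\Big)=\sum_{k\le d}\alpha_k\Big(\sum_it_i\Big)^k,\qquad\alpha_k\ge0 .$$
At $t_i\equiv1$, the monomials of $(\sum_it_i)^k$ without repetition contribute $n(n-1)\cdots(n-k+1)\ge n^k(1-d^2/n)$. Thus $E^*1\ge1-d^2/n$. Since $n\delta^2\ge\operatorname{tr}(I+M)\ge1/2$, we have $d^2/n\le2\omega$.

Lemma 2 now gives $p(u)\ge\varphi(u)(1-C\gamma(u))$. For all other $u$ use $p\ge0$. By (A.5), $\Delta_n\le CE\min\{1,\gamma(Z)\}$, with the minimum read as $1$ when the neighborhood condition fails.

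Pass to the limit using Section A.1 and the reverse Fatou lemma. Since $Ew^{3/2}\le Cd^{3/2}$, returning to the original coordinates gives (1). ∎

## Appendix C. Proof of Theorem 2

We may assume that $\delta d$ is smaller than a suitable constant, since otherwise the bound is trivial. Shift the argument of each $\rho_i$ so that $\ell_i(\psi)=\rho_i(a_i^\top\psi)$, where $a_i=n^{-1/2}B_0^{-1/2}x_i$. The assumptions give
$$cI\preceq\sum_ia_ia_i^\top\preceq CI,\qquad\sum_i(a_i^\top v)^4\le C\delta^2|v|^4,\qquad\sum_i|a_i|^4\le C\delta^2d^2.\tag{C.1}$$
We have $X_i=\eta_ia_i$, where $\eta_i=r_i'-\rho_i'$ and $|\eta_i|\le2K$. Condition (i) implies $|x_i|^4\le Kn$, so (A.2) holds everywhere if $C_0$ is large.

Work in a smooth problem far enough along the sequence that $|\psi(0)|\le1$ and that $\|M\|\le\delta$ at $\psi=0$.

*Step 1: localization.* On a ball $\mathcal B=\{|\psi|\le c\delta^{-1/2}\}$, all $|a_i^\top\psi|$ are at most $1/(2K)$. There $r_i''\in[1/K,K]$ and $A\succeq cI$. The Jacobian matrix of $\psi(u)$ is $A^{-1}$. Following the path $t\mapsto\psi(tu)$ shows that, for small $c_1$,
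$$|\psi(u)|\le C\sqrt w\quad\text{and}\quad\psi(u)\in\tfrac12\mathcal B\qquad\text{on }\ \mathcal U=\{u:\delta w\le c_1\}.$$

Let $\sigma_i(t)=E\eta_i(t)^2$. On the relevant interval,
$$\sigma_i'=-2E[\eta_i\rho_i''],\qquad|\sigma_i'|+|(E\eta_i^3)'|\le C,$$
because $\rho_i''\ge0$ has mean $r_i''\le K$. Let $T_0$ be the value of $T$ at $\psi=0$. Hölder's inequality and (C.1) give, on $\mathcal U$,
$$\|M\|\le C\delta\sqrt w,\qquad\|T-T_0\|\le C\delta^2\sqrt w,\qquad\omega\le C\delta^2w^2.\tag{C.2}$$

*Step 2: the weights.* Each $H_i$ and $EH_i$ has rank at most one, so no monomial has a repeated variable. Thus $E^*1=1$, and $E^*$ is the expectation under a probability law for $J$ and $(\rho_i)_{i\in J}$. Given $J$, these $\rho_i$ are independent, with laws reweighted by $\rho_i''/r_i''$. The generating function of $J$ is
$$\det\Big(I+\sum_i(t_i-1)\,r_i''A^{-1}a_ia_i^\top\Big).$$

Put $k_{ij}=(r_i''r_j'')^{1/2}a_i^\top A^{-1}a_j$ and $h_i=k_{ii}\le C|a_i|^2$. Differentiating the generating function shows that the indicators $\mathbb 1_{\{i\in J\}}$ have means $h_i$ and covariance matrix $\operatorname{diag}(h_i)-(k_{ij}^2)$. The matrix $(k_{ij}^2)$ is positive semi-definite by the Schur product theorem. Conditioning on $J$ and using (C.1) gives
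$$\operatorname{Var}^*(v^\top Y)\le C\sum_ih_i(a_i^\top v)^2\le C\delta^2d\,|v|^2 .$$
The reweighted mean of $\eta_i$ is $-\sigma_i'/(2r_i'')$, so
$$m:=E^*Y=-\tfrac12\sum_i\sigma_i'\,(a_i^\top A^{-1}a_i)\,a_i,\qquad|m|\le C\delta d.\tag{C.3}$$
It follows that $E^*|Y|^2$, $E^*b$ and $\operatorname{Var}^*(u^\top Y)$ are all at most $C\delta^2w^2$.

For real $a$ and $z\ge0$,
$$\mathbb 1_{\{|Y|\le1\}}e^{a-z}\ge1+a-a^2-z-2|Y|^2 .$$
Apply this in Lemma 2 with $a=\Gamma(u)+u^\top Y$. Writing $G=\Gamma(u)+u^\top m$, we obtain
$$p/\varphi\ge1+G-G^2-C\delta^2w^2\qquad\text{on }\mathcal U.\tag{C.4}$$

*Step 3: $G$ is nearly a divergence.* For a vector field $V$ put $\mathcal DV=u^\top V-\operatorname{div}V$. If $V$ is continuously differentiable with compact support and $h$ is smooth, Gaussian integration by parts gives
$$E[h\,\mathcal DV]=E[V^\top\nabla h],\qquad E(\mathcal DV)^2=E|V|^2+E\operatorname{tr}\big((\nabla V)^2\big),\tag{C.5}$$
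with everything evaluated at $Z$. The last trace is at most $\|\nabla V\|_F^2$. Take
$$V(u)=\tfrac12Mu+\tfrac16\big(T_0[u,u,\cdot]-\bar T_0\big),\tag{C.6}$$
where $M$ is evaluated at $\psi(u)$. Its Jacobian matrix is
$$\nabla V=\tfrac12M+\tfrac12\sum_i\sigma_i'\,(a_i^\top u)\,a_ia_i^\top A^{-1}+\tfrac13T_0[u,\cdot,\cdot].$$
By (C.3), the trace of the middle term is exactly $-u^\top m$. Therefore
$$\mathcal DV=\tfrac12(u^\top Mu-\operatorname{tr}M)+u^\top m+\tfrac16T_0[u,u,u]-\tfrac12u^\top\bar T_0=G+O(\delta^2w^2),$$
where the last equality uses (C.2). On $\mathcal U$ we also have $|V|\le C\delta w$ and $\|\nabla V\|\le C\delta\sqrt w$, and so $\|\nabla V\|_F\le C\delta w$.

*Step 4: conclusion.* Let $\chi$ be a smooth cutoff with values in $[0,1]$ and $|\nabla\chi|\le C$, supported in $\mathcal U$ and equal to $1$ where $\delta w\le c_1/2$. Put $G_0=\mathcal D(\chi V)$. By (C.5), $EG_0=0$ and $EG_0^2\le C\delta^2d^2$.

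Where $\delta w\le c_1/2$, inequality (C.4) gives
$$p/\varphi\ge1+G_0-2G_0^2-C\delta^2w^2 .$$
Elsewhere the right side is negative if $C$ is large, so the inequality holds for every $u$. Both $p$ and $\varphi(1+G_0)$ integrate to one, and hence
$$\int\big|p-\varphi(1+G_0)\big|\le2E\big[2G_0^2+C\delta^2w^2\big]\le C\delta^2d^2.\tag{C.7}$$
Since $E|G_0|\le C\delta d$, it follows from (A.5) that $\Delta_n\le C\delta d$. Section A.1 transfers this bound to the original problem. ∎

## Appendix D. Proof of Theorem 3

*Part (a).* Let $a=n^{-1/2}$ and $q_i(\beta)=\sum_j|\beta_j-W_{ij}|$, with i.i.d. vectors $W_i$ drawn as follows.

- With probability $a$, all coordinates of $W_i$ equal one uniform variable on $[-a,a]$. Call such an observation *diagonal*.
- Otherwise the coordinates are independent and uniform on $[-1,1]\setminus[-a,a]$.

Each coordinate is uniform on $[-1,1]$, so $\nabla F(\beta)=\beta$ on $D=(-1,1)^d$. The diagonal entries of $B(\beta)$ are $1-\beta_j^2$. The other entries are at most $6a$ in absolute value, since the law of $W_i$ is within $a$ of a product law. Thus $\|B(\beta)-I\|\le|\beta|^2+6da$, and the right side of (1) is at most $Cd^2/\sqrt n$.

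When it is finite, $\beta^G=Z/\sqrt n$ has distinct coordinates almost surely. It therefore suffices to show that $\tilde\beta$ has two equal coordinates with probability at least $cd^2/\sqrt n$.

Use the original units, in which $\operatorname{Var}\xi_j=12s_0^2d^2$. Outside an event of probability $O(d^3/n^2)$, each $\tilde\beta_j$ is the order statistic of rank $k_j=\lceil(n+\xi_j)/2\rceil$ among the $j$th coordinates.

Condition on the diagonal observations. Their number $\nu$ lies in $[\sqrt n/2,2\sqrt n]$ with probability at least $1/2$; suppose that it does. Let $N_j$ count the other observations whose $j$th coordinate is negative. Then $N_j$ is binomial with parameters $n-\nu$ and $1/2$, and the variables $k_j-N_j$ are i.i.d. For $1\le l\le\nu$, $\tilde\beta_j$ is the $l$th smallest diagonal value exactly when $k_j-N_j=l$. Since $P(|\xi_j|\le\sqrt n)\ge1/2$, Stirling's formula shows that this event has probability between $c/\sqrt n$ and $C/\sqrt n$.

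Let $N$ count the pairs of coordinates that share such an $l$. Then $EN$ is of exact order $d^2/\sqrt n$, and
$$EN^2\le EN+Cd^3/n+(EN)^2\le Cd^2/\sqrt n .$$
Hence $P(N\ge1)\ge(EN)^2/EN^2\ge cd^2/\sqrt n$.

*Part (b).* In the smooth problems, (C.5) and (C.7) give
$$E\sin U_1=E[\chi(Z)V_1(Z)\cos Z_1]+O(d^2/n).\tag{D.1}$$
By Markov's inequality and (C.7), both $Z$ and $U$ lie in $\mathcal U$ with probability $1-O(d^2/n)$. In the limit, both minimizers therefore lie in $\frac12\mathcal B$ with probability $1-O(d^2/n)$.

Let $h(\psi)=\sin\partial_1\Lambda(\psi)$ on $\mathcal B$ and $h=0$ elsewhere. Then $Eh(\psi(Z))=O(d^2/n)$. By (F1) and dominated convergence, (D.1) holds in the original problem with $Eh(\tilde\psi)$ on the left and with $V$ still given by (C.6).

To compute $V_1$, put $v_\tau=\tau(1-\tau)$ and $\alpha=(nv_\tau)^{-1/2}$, so that $a_i=\alpha x_i$. Let $p_i=r_i'(a_i^\top\psi(u))$. Then $|p_i|\le K|a_i^\top\psi(u)|$ and
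$$\sum_ip_ia_i=u,\qquad\sigma_i=v_\tau+(1-2\tau)p_i-p_i^2,\qquad E\eta_i(0)^3=-v_\tau(1-2\tau).$$
Since $a_{i1}=\alpha$ and $v_\tau\sum_ia_ia_i^\top=I$, substitution into (C.6) gives
$$V_1(u)=\tfrac16\alpha(1-2\tau)(2|u|^2+d)+O(w^{3/2}/n).$$
Using $E\cos Z_1=e^{-1/2}$ and $EZ_1^2\cos Z_1=0$, and removing the cutoff at a cost of $O(d^2/n)$, we obtain
$$2\Delta_n\ge\frac{|1-2\tau|\,(3d-2)}{6\sqrt{e\,\tau(1-\tau)\,n}}-\frac{Cd^2}{n}.$$
This proves the claim. ∎

## Appendix E. Proof of Corollary 2

Use the notation of Appendix C, without smoothing. Again we may assume that $\delta d$ is small.

*Part (a).* Let $A=\nabla^2\Lambda(0)$ and define $W$ by $\nabla\Lambda(A^{-1}z)=z+W(z)$. Write $w=d+|z|^2$. For $z\in\mathcal U$, with $c_1$ reduced if necessary, (C.1) gives
$$\|\nabla W\|\le C\delta|z|\le\tfrac12,\qquad|W|\le C\delta|z|^2 .$$
On $\mathcal U$ the vector $A\psi(Z)$ has density $\varphi(z+W)\det(I+\nabla W)$. Since $\log\det(I+\nabla W)\ge\operatorname{div}W-\|\nabla W\|_F^2$, this density is at least
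$$\varphi(z)\big(1-|\mathcal DW|-C\delta^2w^2\big).$$
Applying (C.5) to $\chi W$ yields $d_{TV}(A\psi(Z),Z)\le C\delta d$. Theorem 2 and the identity $A=B_0^{-1/2}A_0B_0^{-1/2}$ complete the proof.

*Part (b).* Let $\lambda=\sum_i\ell_i$ and $r=C_1\delta d\log n$, with $C_1$ large. For $\psi\in\frac12\mathcal B$ and $|h|=r$ consider
$$D_2(\psi,h)=\lambda(\psi+2h)-2\lambda(\psi+h)+\lambda(\psi).$$
For large $n$ all three points lie in $\mathcal B$. The summands of $D_2$ are independent and non-negative. The $i$th is at most $2K|a_i^\top h|$, and its mean lies between $(a_i^\top h)^2/K$ and $K(a_i^\top h)^2$.

By (C.1), $ED_2\ge cr^2$, and the second moments of the summands add up to at most $C\delta r^3$. The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$P(D_2\le cr^2/2)\le e^{-c'r/\delta}.$$
The function $D_2$ is $C\sqrt n$-Lipschitz in $(\psi,h)$, and its domain has an $n^{-2}$-net of size at most $n^{Cd}$. For large $C_1$, a union bound shows that $D_2\ge cr^2/4$ throughout this domain with probability tending to one.

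With probability tending to one we also have $\tilde\psi\in\frac12\mathcal B$, by Theorem 2, and $|\xi|<cr/8$, by (A.1). The definition of $\tilde\psi$ gives
$$(\lambda+R)(\tilde\psi+h)-(\lambda+R)(\tilde\psi)\ge-|\xi|r .$$
On the intersection of these events, convexity of $R$ implies
$$(\lambda+R)(\tilde\psi+2h)-(\lambda+R)(\tilde\psi)\ge cr^2/4-2|\xi|r>0\qquad\text{for all }|h|=r .$$
Thus $\lambda+R$ has minimizers, and all of them lie within $2r$ of $\tilde\psi$. Finally, by Theorem 2 a maximal coupling makes $\tilde\beta$ equal to a copy of $\beta^G$ with probability at least $1-Cd/\sqrt n$. Part (a) gives the same conclusion for the normal vector. ∎
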